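# Relaxation rate of the Affine-Invariant Ornstein–Uhlenbeck diffusion of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Ornstein–Uhlenbeck process on $n\times n$ covariance matrices with the Affine-Invariant metric forgets its past. Let $\theta$ be the mean-reversion rate, $\sigma$ the noise level and $\tau=\sigma^2/(2\theta)$. Uniformly in all parameters, the spectral gap and the logarithmic Sobolev constant are both of order
$$\theta\,\frac{(1+\tau)^{5/2}e^{-\tau/4}}{(1+n\tau)^2}.$$
We also find the exact asymptotics of the gap for large $\tau$, uniformly in $n$. The eigenvalues relative to the point of attraction relax at rate $\theta$, while the principal axes are slowed down by both dimension and noise.

## 1 Introduction

We ask how long a mean-reverting diffusion of covariance matrices remembers its past. The question comes from M. N. Bui, Y. Pokern & P. Dellaportas [6], who construct Ornstein–Uhlenbeck (OU) processes on the cone $\mathcal{SP}(n)$ of positive definite matrices for the Log-Euclidean (LE) and Affine-Invariant (AI) metrics. The LE process is Gaussian in logarithmic coordinates, so its relaxation time is $1/\theta$ for every $n$ and $\sigma$. For the AI process they establish existence and non-explosion, and fit the same parameters to data. They do not examine whether $1/\theta$ keeps its meaning.

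The standard tool for such questions is the criterion of D. Bakry & M. Émery [1]. It gives the rate $\theta(1-n\tau/4)$, which says nothing once $n\tau\ge4$. Methods that tolerate negative curvature include those of F.-Y. Wang [17] and the couplings used by X. Cheng, J. Zhang & S. Sra [10]; see also [5] for Langevin sampling on $\mathcal{SP}(n)$. These are qualitative or pay exponentially for the curvature. On hyperbolic space an exponential loss really occurs (Section 5). We know of no earlier bound on $\mathcal{SP}(n)$ that is polynomial in $n$ for fixed $\tau$.

We find the relaxation rate, in variance and in entropy, up to universal constants over the whole parameter range. For fixed $\theta$ and $\sigma$, the relaxation time has order $n^2$. For fixed $n$ and $\theta$, it grows exponentially in $\sigma^2$.

The main idea is to use curvature locally in the spectrum. Given everything else, $k$ consecutive eigenvalues and their eigenvectors form a copy of $\mathcal{SP}(k)$, on which the other eigenvalues act through a convex potential. The Bakry–Émery criterion therefore applies to windows of length about $1/\tau$. We join the windows by an entropy inequality on the orthogonal group, derived from the intersection inequality of H. Busemann [7].

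Passing from local to global inequalities is a classical strategy for conservative particle systems; see S. L. Lu & H.-T. Yau [12]. The closest precursor of our entropy inequality is the variance bound of M. Kassabov [11], whose method we use for the exact asymptotics. Block entropy inequalities for spheres and permutations appear in [3, 8], but their constants vanish unless every pair of indices lies in a common block.

## 2 Polar geometry for covariance matrices

### 2.1 Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $c,C$ are positive universal constants that may change from line to line. The AI metric is $g_P(S,S)=\operatorname{tr}(P^{-1}SP^{-1}S)$. It is complete and nonpositively curved, and
$$\operatorname{Ric}\ge-\tfrac n4\,g,\qquad \operatorname{Hess}\tfrac12d_{\rm AI}^2(\cdot,M)\ge g. \tag{1}$$
The Ricci tensor is recorded in the supplement of [6]. The second bound is Hessian comparison. Lemma 2 of [6] states it as an equality, but only the inequality holds.

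Write $P=K\operatorname{diag}(e^{x_1},\dots,e^{x_n})K^T$, with $K\in O(n)$ and $x_1>\dots>x_n$, and put $x_{ij}=x_i-x_j$. Let $L_{ij}$ denote differentiation along the rotation of columns $i$ and $j$ of $K$. Differentiating this representation gives $|\nabla f|^2=\Gamma_{[n]}f$, where
$$\Gamma_Jf=\sum_{i\in J}(\partial_if)^2+\sum_{\substack{i<j\\ i,j\in J}}\frac{(L_{ij}f)^2}{8\sinh^2(x_{ij}/2)} .\tag{2}$$
The Riemannian volume is proportional to $\prod_{i<j}\sinh(x_{ij}/2)\,dx\,dK$; see [14, 16]. Functions of $P$ are *even*: they are unchanged when any column of $K$ changes sign.

### 2.2 Windows of principal axes

For $J\subset[n]$, let $\Pi_J$ average a function of $K$ over the group $O(J)$ acting on the columns in $J$. With $\operatorname{Ent}F=\int F\log F-\int F\,\log\int F$, define
$$e_J(F)=\operatorname{Ent}_{O(n)}F-\operatorname{Ent}_{O(n)}\Pi_JF .$$
This is the mean entropy of $F$ on the cosets of $O(J)$, and it increases with $J$. For $J\subset\mathbb Z$ we set $e_J=e_{J\cap[n]}$. A *window* is an interval of integers.

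**Proposition 1.** *For every continuous even $F\ge0$ on $O(n)$ and $2\le\ell\le n$,*
$$\operatorname{Ent}_{O(n)}F\le\frac{3n(n-1)}{\ell^3-\ell}\sum_{|J|=\ell}e_J(F),$$
*where the sum is over all windows of length $\ell$ in $\mathbb Z$.*

The proof is in Subsection S1 of the Supplementary material.

## 3 Relaxation of the OU process on $\mathcal{SP}(n)$

### 3.1 Overview

The AI process $X_t$ of [6] has generator
$$\tfrac{\sigma^2}2\Delta-\tfrac\theta2\nabla d^2_{\rm AI}(\cdot,M)\cdot\nabla .$$
It is reversible for the Riemannian Gaussian law $\mu\propto\exp(-d_{\rm AI}^2(\cdot,M)/(2\tau))\,d\mathrm{vol}$ of [16]. We write $\mathbb E$ for expectation under $\mu$.

Let $\lambda=\lambda(n,\tau)$ and $\alpha=\alpha(n,\tau)$ be the largest constants such that
$$\lambda\operatorname{Var}_\mu f\le\tau\,\mathbb E|\nabla f|^2,\qquad \alpha\operatorname{Ent}_\mu f^2\le2\tau\,\mathbb E|\nabla f|^2$$
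for all smooth bounded $f$ with bounded gradient. These inequalities extend to Lipschitz $f$, and $\alpha\le\lambda$. Variance and relative entropy decay at least as fast as $e^{-2\lambda\theta t}$ and $e^{-2\alpha\theta t}$, respectively [2]. For the LE process both constants equal $1$.

By affine invariance we take $M=I_n$. Then $K$ is Haar distributed and independent of $x$, whose law is
$$\nu(dx)\propto e^{-|x|^2/(2\tau)}\prod_{i<j}\sinh(x_{ij}/2)\,dx .$$
This law is $1/\tau$-strongly log-concave on a convex set. Hence functions of the eigenvalues satisfy both inequalities with constant $1$, which is optimal because $\log\det X_t$ is a scalar OU process. Conditioning on $x$ and applying the Cauchy–Schwarz inequality gives
$$\begin{aligned}\operatorname{Ent}_\mu f^2&\le2\tau\,\mathbb E|\nabla f|^2+\mathbb E\,e_{[n]}(f^2),\\ \operatorname{Var}_\mu f&\le\tau\,\mathbb E|\nabla f|^2+\mathbb E(f-\Pi_{[n]}f)^2 .\end{aligned}\tag{3}$$
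Any slowdown must therefore come from the axes.

### 3.2 The relaxation rate

**Theorem 1.** *For all $n\ge2$ and $\tau>0$,*
$$c\,\frac{(1+\tau)^{5/2}e^{-\tau/4}}{(1+n\tau)^2}\le\alpha\le\lambda\le C\,\frac{(1+\tau)^{5/2}e^{-\tau/4}}{(1+n\tau)^2}.$$
*For $\tau\le1$ we have explicitly $\alpha\ge(2+5n^2\tau^2)^{-1}$.*

| | $\tau\le1/n$ | $1/n\le\tau\le1$ | $\tau\ge1$ |
|---|---|---|---|
| Log-Euclidean | $1$ | $1$ | $1$ |
| Affine-Invariant | $1$ | $n^2\tau^2$ | $n^2\tau^{-1/2}e^{\tau/4}$ |

*Table 1. Order of the relaxation time, in units of $1/\theta$.*

For large $\tau$, consecutive log-eigenvalues lie about $\tau$ apart. By (2), two axes then turn appreciably only during a rare near-collision of their eigenvalues. The resulting rate can be computed exactly to leading order.

**Theorem 2.** *As $\tau\to\infty$, uniformly in $n\ge2$,*
$$\lambda=(1+o(1))\Big(1-\cos\frac\pi n\Big)\sqrt{\frac\tau\pi}\;e^{-\tau/4}.$$

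The lower bound in Theorem 1 combines Proposition 1 with the following local estimates. Put
$$Z=\int_0^\infty e^{-r^2/\tau}\sinh r\,dr=\tfrac12\sqrt{\pi\tau}\,e^{\tau/4}\operatorname{erf}(\sqrt\tau/2).\tag{4}$$

**Lemma 1.** *Let $J\subset[n]$ be a window.*

(i) *If $|J|\le2/\tau$, then $\mathbb E\,e_J(f^2)\le4\tau\,\mathbb E\,\Gamma_Jf$.*

(ii) *If $|J|=2$ and $\tau\ge1$, then $\mathbb E\,e_J(f^2)\le CZ\,\mathbb E\,\Gamma_Jf$.*

Lemma 1 is proved in Subsection S2, and the theorems in Subsections S3 and S4.

**Remark 1.** The lower bounds in both theorems remain valid when $\mu$ is reweighted by $e^{-\Xi(x)}$, for any smooth convex symmetric $\Xi$. Indeed, this preserves the strong log-concavity of $\nu$, and the convexity and monotonicity used in Subsection S2. Within this class, the Riemannian Gaussian is thus the slowest to relax, up to a constant.

## 4 Application to discrete observations

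The next result gives quantitative ergodicity for the AI process. It also says how far apart two observations must be to be nearly independent. Write $\mathrm{KL}$ for relative entropy, and $\mathcal I(t)$ for the mutual information of $X_0$ and $X_t$ in stationarity.

**Corollary 1.** *Let $\theta t\ge1$.*

(i) *For all $n,\tau$ and every starting point $P$,*
$$\mathrm{KL}(\operatorname{Law}X_t\,|\,\mu)\le C(1+n\tau)\Big(\frac{d_{\rm AI}^2(P,M)}\tau+n^2(1+n\tau)\Big)e^{-2\alpha\theta t}.$$

(ii) *If $\tau\le1$, then*
$$c\,n\exp\Big(-\frac{C\theta t}{(1+n\tau)^2}\Big)\le\mathcal I(t)\le Cn^4\exp\Big(-\frac{c\,\theta t}{(1+n\tau)^2}\Big).$$

The proof is in Subsection S5. The parameter-estimation experiments of [6] use $\theta=0.5$ and $\sigma^2=1$, so $\tau=1$. With these values and large $n$, the time at which $\mathcal I$ falls below $1$ has order $n^2\log n$. For the LE process, $\mathcal I(t)=-\frac{n(n+1)}4\log(1-e^{-2\theta t})$, and that time has order $\log n$.

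## 5 Discussion

In the AI model, $1/\theta$ gives the order of the relaxation time exactly when $n\sigma^2/\theta$ is bounded. Otherwise, equal fitted values of $\theta$ under the two metrics describe very different amounts of memory.

The polynomial dependence on $n$ does not extend to all the Cartan–Hadamard manifolds proposed in [6]. On hyperbolic space $\mathbb H^d$, take polar coordinates $(r,u)$. The centred test function $\tanh(r/2)u$ has squared gradient at most $4de^{-2r}$. The radius is $1/\tau$-strongly log-concave with mean at least $\tau(d-1)$. For fixed $\tau$, the gap is therefore exponentially small in $d$.

We have not determined whether $n^2\lambda$ converges for fixed $\tau$, or whether $\alpha$ has the leading constant of Theorem 2.

## Supplementary material

### S1 Entropy on windows

*Proof of Proposition 1.* By continuity we may assume $F>0$. Let $m\ge3$ and $p=m/(m-1)$, and let $u,v$ be the first and last columns of a Haar matrix in $O(m)$. Norms on the sphere refer to its uniform probability measure.

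For positive continuous $g$, apply Busemann's intersection inequality [7, 15] to the star body with radial function $g^{1/(m-1)}$. It states that the average of $g$ over the great subsphere $v^\perp$, as a function of $v$, has $L^m$ norm at most $\|g\|_p$. By Hölder's inequality,
$$\int g(u)h(v)\le\|g\|_p\|h\|_p .$$

We dualize as in [9]. Let $G(u,v)$ be a positive continuous probability density with marginals $G_1,G_2$. Then $\int(G_1G_2)^{1/p}\le1$. Jensen's inequality gives $\int G\log\big(G/(G_1G_2)^{1/p}\big)\ge0$, that is,
$$\operatorname{Ent}G_1+\operatorname{Ent}G_2\le\frac m{m-1}\operatorname{Ent}G .$$
By homogeneity, the normalization of $G$ can be dropped.

Let $J\subset[n]$ be a window of length $m$. Write $J^-,J^+,J^\circ$ for $J$ without its right endpoint, its left endpoint, and both. On each coset of $O(J)$, the function $\Pi_{J^\circ}F$ depends only on the two end columns, and its marginals are $\Pi_{J^\pm}F$. Apply the last inequality and average over cosets:
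$$(e_J-e_{J^-})+(e_J-e_{J^+})\le\frac m{m-1}(e_J-e_{J^\circ}).$$
Equivalently,
$$(m-2)e_J+m\,e_{J^\circ}\le(m-1)(e_{J^-}+e_{J^+}).\tag{S1}$$
This also holds when an endpoint of $J$ lies outside $[n]$. In that case $e_{J^-}+e_{J^+}=e_J+e_{J^\circ}$, and (S1) reduces to $e_{J^\circ}\le e_J$.

Let $T_m$ be the sum of $e_J$ over all windows of length $m$ in $\mathbb Z$. Summing (S1) gives
$$(m-2)(T_m-T_{m-1})\le m(T_{m-1}-T_{m-2}).$$
Thus $(T_m-T_{m-1})/(m(m-1))$ is nonincreasing for $m\ge2$.

Evenness gives $T_1=0$. Both $T_n$ and $T_{n-1}$ count every proper initial and final segment of $[n]$ once, and $T_n$ also counts $[n]$. Hence $T_n-T_{n-1}=\operatorname{Ent}F$, and
$$T_\ell\ge\sum_{m=2}^\ell\frac{m(m-1)}{n(n-1)}\operatorname{Ent}F=\frac{\ell^3-\ell}{3n(n-1)}\operatorname{Ent}F.\qquad\square$$

### S2 Local inequalities

*Proof of Lemma 1(i).* Let $k=|J|$. Write $K=K'O$, with $K'$ and $O$ independent and Haar distributed in $O(n)$ and $O(J)$. Condition on $K'$ and $(x_j)_{j\notin J}$. The matrix $Y=O\operatorname{diag}(e^{x_i})_{i\in J}O^T$ then has density on $\mathcal{SP}(k)$ proportional to
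$$\exp\Big(-\frac{d_{\rm AI}^2(Y,I_k)}{2\tau}-\operatorname{tr}w(\log Y)\Big).$$
Here $w(t)=-\sum_{j\notin J}\log\sinh(|t-x_j|/2)$ between the log-eigenvalues adjacent to the window, and $w=+\infty$ elsewhere. This function is convex and lower semicontinuous.

For any convex $w$, the map $Y\mapsto\operatorname{tr}w(\log Y)$ is geodesically convex. To see this, note that the midpoint $A\#B$ satisfies $\|A\#B\|_{\rm op}^2\le\|A\|_{\rm op}\|B\|_{\rm op}$. Applying this to exterior powers shows that its ordered log-eigenvalues are majorized by the average of those of $A$ and $B$. Karamata's inequality then gives midpoint convexity.

If $w$ is smooth and finite, (1) bounds the Bakry–Émery curvature below by $1/\tau-k/4\ge1/(2\tau)$. Hence, by [1],
$$\operatorname{Ent}f^2\le4\tau\int|\nabla_Yf|^2 .$$
Our $w$ is a pointwise limit of smooth convex functions with a common affine minorant, so dominated convergence gives the same inequality for it.

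Finally, $|\nabla_Yf|^2=\Gamma_Jf$, and conditioning further on the eigenvalues of $Y$ only decreases the mean entropy. Averaging proves the claim. $\square$

For the rest of this subsection, $\tau\ge1$ and $J=\{i,i+1\}$. Write $x_i=s+r$, $x_{i+1}=s-r$ and $D_j=|x_j-s|$. Condition on $K'$, $s$ and $(x_j)_{j\notin J}$. Then $r$ has density proportional to $p(r)=\omega(r)\sinh r$, where
$$\omega(r)=e^{-r^2/\tau}W(r),\qquad W(r)=\prod_{j\notin J}\Big(1-\frac{\sinh^2(r/2)}{\sinh^2(D_j/2)}\Big)_+ .\tag{S2}$$
The function $W$ is nonincreasing. Let $\psi$ be twice the rotation angle of the two columns. By evenness, $f$ is $2\pi$-periodic in $\psi$, and (2) gives
$$f_r^2+f_\psi^2/\sinh^2r\le2\,\Gamma_Jf.\tag{S3}$$
At $r=0$ the function $f$ does not depend on $\psi$, so its nonconstant Fourier modes vanish there.

**Lemma S1.** *Let $m\ge1$ and $R\ge1$, and let $h$ be $C^1$ with $h(0)=0$. Put*
$$Q_t=\int_0^t\Big(|h'|^2+\frac{m^2|h|^2}{\sinh^2r}\Big)p\,dr .$$
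*Then $m|h(t)|^2\omega(t)\le Q_t$ for all $t$, and*
$$\|h\|_{L^2(p)}\le\Big(\frac{Z_RQ_R}m\Big)^{1/2}+C\Big(\frac{ZQ_\infty}R\Big)^{1/2},\quad\text{where } Z_R\le Z\min(e^{R^2/\tau},Ce^R).\tag{S4}$$

*Proof.* The integrand of $Q_t$ is at least $2m|hh'|\omega$, and $\omega$ is nonincreasing. This gives the pointwise bound.

It follows that $r\mapsto h(\min(r,R))$ has squared norm at most $Z_RQ_R/m$, with
$$Z_R=\int_0^\infty\min(1,e^{(R^2-r^2)/\tau})\sinh r\,dr .$$
Clearly $Z_R\le e^{R^2/\tau}Z$. Using $r^2-R^2\ge(r-R)^2$ for $r\ge R$ gives $Z_R\le Ce^RZ$.

For the remainder, Muckenhoupt's inequality [13] states that
$$\int_R^\infty|h-h(R)|^2p\le4B\int_R^\infty|h'|^2p,\qquad B=\sup_{\substack{r>R\\p(r)>0}}\int_R^r\!\!\int_r^\infty\frac{p(v)}{p(u)}\,dv\,du .$$
Put $z=\tau/2$. For $1\le u\le v$, monotonicity of $W$ gives
$$p(v)/p(u)\le C\exp\big(((u-z)^2-(v-z)^2)/\tau\big).$$
If $u\le z$, then $(u-z)^2/\tau\le\tau/4-u/2$. This range contributes at most $CZe^{-R/2}$ to $B$.

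If $u>z$, put $t=v-u$. For given $t$, the variable $u$ lies in $[r-t,r]$. This range therefore contributes at most
$$C\int_0^\infty t\,e^{-(t^2+2t(R-z)_+)/\tau}dt\le C\min\Big(\tau,\frac{\tau^2}{(R-z)_+^2}\Big)\le\frac{C\tau^2}R .$$
Since $\tau^2\le CZ$, we obtain $B\le CZ/R$. $\square$

*Proof of Lemma 1(ii).* Taking $R=1+\frac12\log m$ in (S4) gives
$$(1+\log m)\|h\|_{L^2(p)}^2\le CZQ_\infty .$$
W. Beckner's inequality [4] on the circle with uniform probability measure reads
$$\operatorname{Ent}g^2\le2\sum_{m\ne0}\Big(1+\frac13+\dots+\frac1{2|m|-1}\Big)|\hat g(m)|^2 .$$
The bracket is at most $1+\log|m|$. Apply this inequality to $f(r,\cdot)$, integrate against $p$, and use the preceding bound for each mode. Parseval's identity and (S3) give the conditional inequality, which we then average. $\square$

### S3 Lower bounds

*Lower bound in Theorem 1.* Each index lies in $\ell$ windows of length $\ell$, so $\sum_{|J|=\ell}\Gamma_{J\cap[n]}f\le\ell|\nabla f|^2$.

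Suppose $\tau\le1$ and let $\ell=\lfloor2/\tau\rfloor$. If $\ell>n$, then (1) and [1] give $\alpha\ge1/2$. Otherwise, since $\ell^2-1\ge4/(3\tau^2)$, combining (3), Proposition 1 and Lemma 1(i) gives
$$\frac1\alpha\le1+\frac{6n^2}{\ell^2-1}\le1+\frac92n^2\tau^2 .$$
For $\tau\ge1$, take $\ell=2$ and use Lemma 1(ii). This gives $1/\alpha\le1+Cn^2Z/\tau$, and (4) completes the proof. $\square$

*Lower bound in Theorem 2.* Put $H_i=1-\Pi_{\{i,i+1\}}$ and $H=\sum_iH_i$. We first show, by the angle method of [11], that every even $f$ on $O(n)$ satisfies
$$\sum_{i=1}^{n-1}\|H_if\|^2\ge\Big(1-\cos\frac\pi n\Big)\|f-\Pi_{[n]}f\|^2.\tag{S5}$$

For $|i-j|\ge2$ the projections commute, so $\langle H_if,H_jf\rangle\ge0$. For adjacent indices, evenness lets us average over rotations only and decompose under $SO(3)$. In the irreducible representation of degree $l\ge1$, the two averages project onto lines. The cosine of their angle is $|P_l(0)|\le1/2$, where $P_l$ is the Legendre polynomial. In the plane of these lines, $H_i$ and $H_{i+1}$ project onto lines at the same angle. On its orthogonal complement both are the identity. Hence
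$$\langle H_if,H_{i+1}f\rangle\ge-\tfrac12\|H_if\|\,\|H_{i+1}f\|.$$
With $t_i=\|H_if\|$, it follows that
$$\|Hf\|^2\ge\sum t_i^2-\sum t_it_{i+1}\ge\Big(1-\cos\frac\pi n\Big)\langle f,Hf\rangle .$$
The even functions in $\ker H$ are constant, so the spectral theorem gives (S5).

Now let $\tau\to\infty$ and $R=\tau^{1/4}$, and condition as in (S2). If $D_j>3R$ for all $j\notin\{i,i+1\}$, we use (S4) to get
$$\|h\|_{L^2(p)}^2\le ZQ_R+o(Z)Q_\infty .$$
Otherwise $p$ is supported in $[0,3R]$, and the pointwise bound of Lemma S1 gives
$$\|h\|^2_{L^2(p)}\le\cosh(3R)\,Q_\infty=o(Z)Q_\infty .$$
Let $A_i$ be the event that $r\le R$ and all these $D_j$ exceed $3R$. Summing over modes and using (S3),
$$\mathbb E(H_if)^2\le2Z\,\mathbb E[1_{A_i}\Gamma_{\{i,i+1\}}f]+o(Z)\,\mathbb E\,\Gamma_{\{i,i+1\}}f .$$

On $A_i$ we have $x_{i+1}-x_{i+2}>2R$, so $A_{i+1}$ fails. The pairs whose events occur are therefore disjoint, and
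$$\sum_i\mathbb E(H_if)^2\le(2+o(1))Z\,\mathbb E|\nabla f|^2 .$$
Together with (3), (S5) and $\tau=o(Z)$, this gives
$$\lambda\ge(1-o(1))\Big(1-\cos\frac\pi n\Big)\frac\tau{2Z}.$$
The error does not depend on $n$, and (4) gives the stated form. $\square$

### S4 Upper bounds

Let $a(x)\in\mathbb R^n$ be Lipschitz, with all ratios $(a_i-a_j)/x_{ij}$ bounded. Write $a^0$ for $a$ minus the mean of its coordinates. By (2), the matrix function $\Phi_a=K\operatorname{diag}(a^0)K^T$ has bounded gradient off the codimension-two set of repeated eigenvalues, so it extends to a Lipschitz function. It has mean zero. Applying the Poincaré inequality to its entries gives
$$\lambda\le\mathcal R(a):=\frac\tau{\mathbb E|a^0|^2}\,\mathbb E\Big[\sum_i|\nabla a_i|^2+\sum_{i<j}\frac{(a_i-a_j)^2}{4\sinh^2(x_{ij}/2)}\Big].\tag{S6}$$

Put $\rho_i=(n+1-2i)/2$, $y=x-\tau\rho$ and $U=-\sum_{i<j}\log(1-e^{-x_{ij}})\ge0$. On the ordered chamber, $\nu\propto e^{-|y|^2/(2\tau)-U}$. This density vanishes on the boundary. For smooth fields $v$ that grow, with their derivatives, at most exponentially, integration by parts gives
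$$\frac1\tau\mathbb E\langle y,v\rangle=\mathbb E\operatorname{div}v+\sum_{i<j}\mathbb E\frac{v_i-v_j}{e^{x_{ij}}-1}.\tag{S7}$$

**Lemma S2.** *For all $n$ and $\tau$,*
$$c\,n^2\tau(1+n\tau)\le\mathbb E|x^0|^2\le\mathbb E|x|^2\le Cn^2\tau(1+n\tau),\qquad\mathcal R(x)\le\frac{C(1+\tau)}{(1+n\tau)^2}.$$

*Proof.* Taking $v=\rho$ in (S7) gives $\mathbb E\langle x^0,\rho\rangle\ge\tau|\rho|^2$. Hence $\mathbb E|x^0|^2\ge\tau^2|\rho|^2=\tau^2(n^3-n)/12$. Taking $v=x^0$ gives
$$\frac1\tau\mathbb E|x^0|^2=n-1+\sum_{i<j}\mathbb E\Big[\frac{x_{ij}}2\coth\frac{x_{ij}}2\Big].$$
Since $1\le t\coth t\le1+t$, the right side lies between $n^2/2$ and $n^2+|\rho|(\mathbb E|x^0|^2)^{1/2}$. Also $\mathbb E|x|^2=\mathbb E|x^0|^2+\tau$. The moment bounds follow.

Let $\gamma=N(\tau\rho,\tau I_n)$ and $\zeta=\int e^{-U}d\gamma$, the integral being over the chamber. Nonnegativity of $\mathrm{KL}(\nu|\gamma)$ gives $\mathbb EU\le-\log\zeta$. The cube $\max|y_i|\le\tau/4$ has $\gamma$-measure at least $(c\min(1,\sqrt\tau))^n$. On this cube $x_{ij}\ge\tau(j-i)/2$, so
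$$U\le\frac{2n}\tau\int_0^\infty-\log(1-e^{-t})\,dt .$$
Consequently $\mathbb EU\le Cn(1+1/\tau)$.

Let $n_k$ count the $x_i$ in $[k,k+1)$. Each pair in the same interval contributes at least $c$ to $U$. Therefore
$$\sum_{i<j}\frac{x_{ij}^2}{4\sinh^2(x_{ij}/2)}\le C\sum_{k,l}n_kn_le^{-|k-l|/2}\le C\sum_kn_k^2\le C(n+U).$$
Each summand on the left is also at most $1$. For $a=x$, the bracket in (S6) thus has expectation at most $\min(n^2,Cn(1+1/\tau))$. Dividing by the lower moment bound proves the claim. $\square$

**Lemma S3.** *For $\tau\ge4$, $t\ge0$ and $k=j-i\ge1$,*
$$\mathbb Ee^{-tx_{ij}}\le\exp(-tk\tau+t^2\tau+Ct\sqrt\tau).\tag{S8}$$
*For $\tau$ above a universal constant,*
$$\mathbb P(x_{ij}\le0.4k\tau)\le e^{-0.08k^2\tau}.\tag{S9}$$

*Proof.* Fix $i_0$ and use $v_i=\exp(y_i/\sqrt\tau-|i-i_0|)$ in (S7). If $i<j$ and $x_{ij}\le\tau(j-i)/2$, then $(y_i-y_j)/\sqrt\tau\le-(j-i)$, so $v_i\le v_j$. Otherwise the $(i,j)$ term is at most $v_i/(e^{\tau(j-i)/2}-1)$. Since $\sum_{k\ge1}(e^{\tau k/2}-1)^{-1}\le\tau^{-1/2}$, we obtain
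$$\mathbb E\sum_i\frac{y_i}{\sqrt\tau}v_i\le2\,\mathbb E\sum_iv_i .$$
The inequality $ue^u\ge3e^u-e^2$ now gives $\mathbb E\sum v_i\le e^2\sum e^{-|i-i_0|}\le C$. By Jensen's inequality, $\mathbb Ey_{i_0}\le C\sqrt\tau$. The symmetry $y_i\mapsto-y_{n+1-i}$ gives the matching lower bound.

Thus $\mathbb Ex_{ij}\ge k\tau-C\sqrt\tau$. Gaussian concentration for the strongly log-concave law $\nu$ gives (S8). Markov's inequality with $t=0.3k$ gives (S9). $\square$

*Upper bound in Theorem 2.* All estimates below are for $\tau\to\infty$ and are uniform in $n$.

**The test function.** Let $\xi_i=\cos(\pi(i-\frac12)/n)$ and $\delta_i=\xi_i-\xi_{i+1}$. Then
$$\sum\xi_i=0,\qquad|\xi|^2=\frac n2,\qquad\sum\delta_i^2=n\Big(1-\cos\frac\pi n\Big)\ge\frac4n,\qquad|\delta_i|\le\frac\pi n .$$
Let $\Psi$ be the piecewise linear function with $\Psi(\rho_i)=\xi_i$. Put $\kappa(u)=\tanh(u/4)/\tanh(\tau/40)$ for $|u|\le\tau/10$, and $\kappa(u)=\operatorname{sign}u$ otherwise. Define
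$$a_i=\Psi\Big(\tfrac12\sum_j\kappa(x_{ij})\Big),\qquad N_i=\#\{j:|x_{ij}|\le\tau/10\}.$$
Since $\kappa$ is uniformly bounded and Lipschitz, for $i<j$ we have
$$|a_i-\xi_i|+|\nabla a_i|\le\frac Cn(N_i-1),\qquad|a_i-a_j|\le\frac Cn(j-i+N_i+N_j)\min(1,x_{ij}).\tag{S10}$$

If $N_i=k+1\ge2$, some window of $k+1$ indices containing $i$ spans at most $\tau/5$. By (S9), this has probability at most $(k+1)e^{-0.08k^2\tau}$. Hence
$$\mathbb E(N_i-1)^4=o(1),\qquad\mathbb E[N_i^21_{N_i\ge3}]\le Ce^{-0.32\tau}=o(1/Z).\tag{S11}$$
In particular, $\mathbb E|a^0|^2=(1+o(1))n/2$.

**Negligible terms.** Each of the following contributes a total of $o(1/(nZ))$ to the expectation of the bracket in (S6).

1. Pairs with $k=j-i\ge2$. By (S10), the Cauchy–Schwarz inequality and (S8) with $t=1$, each contributes at most
$$Cn^{-2}k^2(\mathbb Ee^{-x_{ij}})^{1/2}\le Cn^{-2}k^2e^{-(k-1)\tau/2+C\sqrt\tau}.$$
2. The term $|\nabla a_i|^2$ and the $(i,i+1)$ term, on the event $\max_{|j-i|\le1}N_j\ge3$. These are controlled by (S10) and (S11).
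3. The $(i,i+1)$ term off that event, when $x_{i,i+1}>\tau/10$. By (S8) with $t=1/2$, it contributes at most
$$Cn^{-2}e^{-\tau/20}\,\mathbb Ee^{-x_{i,i+1}/2}\le Cn^{-2}e^{-0.3\tau+C\sqrt\tau}.$$

**Isolated pairs.** Every remaining nonzero term belongs to a pair with $x_{i,i+1}=2r\le\tau/10$ and $N_i=N_{i+1}=2$. Put $q(r)=\kappa(2r)$, so that $q'=q/\sinh r$ for $r<\tau/20$. For such a pair, $a_i+a_{i+1}$ is constant and $a_i-a_{i+1}=\delta_iq(r)$. Its two gradient terms and its pair term add up to
$$\frac{\delta_i^2}4\Big(q'^2+\frac{q^2}{\sinh^2r}\Big)=\frac{\delta_i^2}4\,\frac{(q^2)'}{\sinh r}\le\frac C{n^2}.\tag{S12}$$

Use the notation of (S2). For $j\notin\{i,i+1\}$ let $k_j=\max(|j-i|,|j-i-1|)\ge2$, and let $G_i$ be the event that $D_j\ge0.35k_j\tau$ for all such $j$. This event is determined by the conditioning in (S2).

If $r\le\tau/20$ and $G_i$ fails, then $D_j+r\le0.4k_j\tau$ for some $j$. By (S9), this has probability at most $Ce^{-0.32\tau}$, so its contribution is also negligible.

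On $G_i$, for $r\le0.6\tau$,
$$W(r)\ge1-\sum_je^{r-D_j}\ge1-Ce^{-\tau/10}.$$
The range $r\le0.6\tau$ carries a fraction $1-o(1)$ of the integral (4), so $\int p\ge(1-o(1))Z$. The conditional density of $r$ is therefore at most $(1+o(1))\sinh r/Z$. Since $q^2$ rises from $0$ to $1$, (S12) contributes at most $(1+o(1))\delta_i^2/(4Z)$.

Summing over $i$ and inserting the result in (S6) gives
$$\lambda\le(1+o(1))\Big(1-\cos\frac\pi n\Big)\frac\tau{2Z}.\qquad\square$$

*Upper bound in Theorem 1.* Use Theorem 2 for $\tau$ above a universal constant, and Lemma S2 for smaller $\tau$. $\square$

### S5 Dependence between observations

*Proof of Corollary 1.* (i) Consider a diffusion with generator $\Delta-\nabla V\cdot\nabla$ and $\operatorname{Ric}+\operatorname{Hess}V\ge-\beta g$, where $\beta>0$. The log-Harnack inequality [18] states that its transition laws satisfy
$$\mathrm{KL}\big(p_s(P,\cdot)\,|\,p_s(P',\cdot)\big)\le\frac{\beta\,d^2(P,P')}{2(1-e^{-2\beta s})}\le\Big(\frac1{4s}+\frac\beta2\Big)d^2(P,P').$$
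Here we may take $\beta=n/4$, and $t=1/\theta$ corresponds to $s=\tau$. Average over $P'\sim\mu$, using convexity of relative entropy and Lemma S2. Entropy decay from time $1/\theta$ onwards, together with $\alpha\le1$, gives (i).

(ii) The upper bound follows by averaging (i) over $P\sim\mu$ and applying Theorem 1.

For the lower bound, take $\Phi=\Phi_x$, the traceless part of $\log P$. By (2), $\langle A,\Phi\rangle_F$ is centred and $1$-Lipschitz whenever $\|A\|_F=1$. The logarithmic Sobolev inequality therefore gives $\log\mathbb Ee^{s\langle A,\Phi\rangle_F}\le s^2\tau/(2\alpha)$; see [2]. By the variational formula for entropy,
$$\big\|\mathbb E[\Phi(X_t)\mid X_0=P]\big\|_F^2\le\frac{2\tau}\alpha\,\mathrm{KL}\big(\operatorname{Law}(X_t\mid X_0=P)\,|\,\mu\big).$$
Average over $P\sim\mu$, and apply Jensen's inequality to the spectral measure of $\Phi$. This yields
$$\mathcal I(t)\ge\frac\alpha{2\tau}\,\mathbb E|x^0|^2\,e^{-2\theta t\,\mathcal R(x)}.$$
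For $\tau\le1$, Theorem 1 and Lemma S2 bound the prefactor below by $cn^2/(1+n\tau)\ge cn$, and give $\mathcal R(x)\le C(1+n\tau)^{-2}$. $\square$
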